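\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sO}{\mathsf{O}}

\title{Tight Sample Complexity Bounds for Weak Detection with Unequal Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples are needed to reduce the Bayes error of a simple binary test, with prior $(c,1-c)$, by a fraction $\gamma$? Pensia, Jog and Loh answered this for $\gamma>3/4$, and the case of equal priors was settled recently. For unequal priors and small $\gamma$, the known bounds differ by a factor as large as $1/\gamma$. We determine the sample complexity up to an absolute constant for every pair of distributions, every prior and every $\gamma\le3/4$. We also show that a bounded number of $f$-divergences can characterize it exactly when $|1-2c|/\gamma$ stays bounded.
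\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about testing a distribution $P$ against a distribution $Q$ when the two kinds of error carry different weights $c\le1/2$ and $1-c$. The weights may be priors or costs. A decision maker without data incurs the error $c$. We ask for the least number $n^\star$ of independent observations that brings the error down to $(1-\gamma)c$. For small $\gamma$ this is called \emph{weak detection}.

For $c=1/2$ and small error, $n^\star$ is governed by the Hellinger distance \cite{baryossef}. Pensia, Jog and Loh \cite[Question~1.3]{pjl} asked for an expression that is tight up to absolute constants for all distributions, priors and errors. They found one, in terms of $f$-divergences, for $\gamma>3/4$. In the weak detection regime they obtained only partial bounds. For example, when $c\le1/4$ their upper and lower bounds differ by a factor of order $1/\gamma$ \cite[Theorem~2.9]{pjl}. Avital, Kontorovich, Vershynin and Zou \cite{akvz} then settled weak detection for $c=1/2$, by estimating the total variation distance between product measures. We settle the remaining case of unequal priors.

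\paragraph{Cost-dependent Bounds}
Our starting point is the work of Kamalaruban and Williamson \cite{kw} on cost-sensitive classification. They replace total variation in the methods of Le Cam and Assouad by the \emph{$c$-primitive $f$-divergence}, and control this divergence on product measures through its joint range with the Hellinger distance, which tensorizes. Applied to our problem, their comparison gives $n^\star\ge\gamma^2/\mathrm{He}^2(P,Q)$. We look for a comparison of the same kind that can be reversed, and obtain the following.
\begin{itemize}
\item A formula for $n^\star$, tight up to an absolute constant, with no assumption on $P$ and $Q$ (Theorem~\ref{thm:main}). It uses $O(\log(e/\gamma))$ quantiles of the likelihood ratio of one observation, and its truncated moments.
\item A closed form that locates $n^\star$ up to a constant rescaling of the prior log-odds (Theorem~\ref{thm:closed}).
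\item A dichotomy (Theorem~\ref{thm:dichotomy}). If $(1-2c)/\gamma$ is bounded, two $f$-divergences determine $n^\star$ up to constants. Otherwise even polynomially many leave a gap that is polynomial in $(1-2c)/\gamma$. So a formula of the type found in \cite{pjl} does not exist in general.
\end{itemize}

The proofs separate the large log-likelihood ratios from the rest and apply exponential tilting to the rest. This is a classical device. Hahn and Klass \cite{hk} used it to bound the tail of an arbitrary iid sum above by one expression and below by a multiple of its square. The estimates of Lata{\l}a \cite{latala} and of Hitczenko and Montgomery-Smith \cite{hms} determine the size of a sum up to a constant factor, and Theorem~\ref{thm:closed} is in their spirit. Neither kind of accuracy determines $n^\star$, because squaring the probability or rescaling the threshold can change $n^\star$ by a power of $\gamma$. In Theorem~\ref{thm:main} all losses are moved into the sample size.

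Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:hardness} states the results. Section~\ref{sec:conclusion} lists some further questions. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries and Background}
\label{sec:prelim}

Here we express the testing problem in terms of primitive divergences and record their basic properties.

\subsection{Notation}

We use $\bar c:=1-c$, $x\wedge y:=\min(x,y)$, $x\vee y:=\max(x,y)$, $x_+:=x\vee0$ and $\log_+x:=\log(x\vee1)$. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line, and $C$ is an integer. We write $a\asymp b$ if $\kappa b\le a\le Cb$. Let
\[
g(v):=(1-e^{-v})_+,\qquad g(\infty):=1.
\]
This function is nondecreasing, $1$-Lipschitz and subadditive. It satisfies $(v\wedge1)/2\le g(v)\le v\wedge1$ for $v\ge0$. Maximizing $g(v)e^{-tv}$ over $v$ gives
\begin{equation}
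\label{eq:chernoff}
g(v)\le\frac{e^{tv}}{1+t},\qquad v\in\mathbb R,\ t\ge0,
\end{equation}
an inequality familiar from privacy accounting \cite{cks}.

\subsection{Weak Detection Problem}

Let $P\ne Q$ be distributions on a measurable space, with densities $p$ and $q$. Give $P$ the prior $c\in(0,1/2]$, which is no restriction since $P$ and $Q$ can be exchanged. The Bayes error with $n$ observations is $\int c\,dP^n\wedge\bar c\,dQ^n$. For $\gamma\in(0,3/4]$ the \emph{sample complexity} is
\[
n^\star=n^\star(P,Q):=\min\Big\{n\ge1:\int c\,dP^n\wedge\bar c\,dQ^n\le(1-\gamma)c\Big\}.
\]
We set
\[
\eps:=\log(\bar c/c),\qquad w:=\eps\wedge1.
\]
Since $1-2c=\tanh(\eps/2)$, we have $w\asymp1-2c$.

The symbols $\E$ and $\Pb$ always refer to independent observations $\sO,\sO_1,\sO_2,\dots$ drawn from $P$. Let $\sL:=\log(p/q)(\sO)\in(-\infty,\infty]$, define $\sL_i$ likewise, and put $\sS_n:=\sL_1+\dots+\sL_n$. Note that $\E e^{-\sL}\le1$. Attaching an independent uniform variable to each observation does not change the problem, so events may use such randomization.

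\subsection{$f$-Divergences}

For convex $f$ with $f(1)=0$, let $\I_f(P,Q):=\int q\,f(p/q)$, with the usual limiting conventions where a density vanishes. The $c$-primitive divergence has generator $f_c(r)=\bar c\wedge c-\bar c\wedge(cr)$. Every $f$-divergence is a mixture of primitive ones \cite{lv}.

\paragraph{Primitive Divergences of Products:}
For $n\ge0$ and $u\in\mathbb R$ define
\[
\Delta_n(u):=\sup_A\{P^n(A)-e^uQ^n(A)\}=\E\,g(\sS_n-u),\qquad\Delta_n(-\infty):=1.
\]
Then $\I_{f_c}(P^n,Q^n)=c-\int c\,dP^n\wedge\bar c\,dQ^n=c\,\Delta_n(\eps)$. Therefore
\[
n^\star=\min\{n:\Delta_n(\eps)\ge\gamma\}.
\]
The quantity $\Delta_n(u)$ is nondecreasing in $n$, and it is nonincreasing and $1$-Lipschitz in $u$. It cannot increase when the observations are passed through a Markov kernel. Moreover,
\begin{equation}
\label{eq:chain}
\Delta_0(u)=g(-u),\qquad\Delta_{m+n}(u)=\E\,\Delta_m(u-\sS_n).
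\end{equation}

\paragraph{Total Variation:}
Write $\tau_n:=\Delta_n(0)>0$. If $Q(B)\le P(B)\le1/n$, the event that some observation lies in $B$ gives
\begin{equation}
\label{eq:tv}
\tau_n\ge(1-Q(B))^n-(1-P(B))^n\ge\frac ne\,\big(P(B)-Q(B)\big).
\end{equation}

\section{Hardness of the Weak Detection Problem}
\label{sec:hardness}

We first study what a constant factor in the sample size can buy, and then turn to $n^\star$.

\subsection{Lower Bounds for Primitive Divergences of Products}

Additional observations can be used to raise the threshold $u$.

\begin{lemma}
\label{lem:shift}
For $m\ge0$, $n\ge1$, $u\in\mathbb R$ and $b>0$,
\[
\Delta_{m+n}(u+b)\ge\Delta_m(u)\cdot\frac{\Delta_n(b)}{\Delta_n(b)+g(b)}.
\]
In particular, $\Delta_{m+n}(u+\tau_n/2)\ge\Delta_m(u)/2$.
\end{lemma}

As a consequence, we may count rare evidence in favour of $P$ without paying for the observations in which it fails to appear.

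\begin{lemma}
\label{lem:rare}
Let $n\ge2$, and let $B\subseteq\{p>q\}$ be an event with $P(B)\le1/n$. Put $\sJ_n:=\sum_{i\le n:\,\sO_i\in B}\sL_i$. Then for all $m\ge0$ and $u\in\mathbb R$,
\[
\Delta_{m+12n}(u)\ge2^{-11}\,\E\,\Delta_m(u-\sJ_n).
\]
In particular, $\Delta_{12n}(u)\ge2^{-11}\,\E\,g(\sJ_n-u)$.
\end{lemma}

To treat the other observations, define the quantiles and truncated moments
\[
x_{n,j}:=\inf\{x\ge0:\Pb[\sL>x]\le2^{-j}/n\}\in[0,\infty],\qquad M(s,t):=\E\,e^{t(\sL\wedge s)},
\]
for $j\ge0$, with $M(s,0):=1$. The associated Chernoff bound is
\[
\Phi_n(u):=\inf_{t\ge0}\frac{e^{-tu}}{1+t}\,\big(1\vee M(x_{n,0},t)\big)^n,\qquad\Phi_n(-\infty):=1.
\]
It is nonincreasing in $u$ and takes values in $[0,1]$. Because the truncation is at the upper $1/n$ quantile, this bound can be reversed with no loss in the exponent.

\begin{lemma}
\label{lem:bulk}
For all $n\ge1$ and $u\in\mathbb R$, we have $\Delta_{Cn}(u)\ge\kappa\,\Phi_n(u)$.
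\end{lemma}

Finally, constant factors in the divergence can be traded for observations.

\begin{lemma}
\label{lem:amplify}
For each $R\ge1$ there is an integer $C_R$, depending only on $R$, such that for all $n\ge1$ and $\eps\ge0$,
\[
\Delta_{C_Rn}(\eps)\ge\big(R\,\Delta_n(\eps)\big)\wedge\tfrac34.
\]
\end{lemma}

\subsection{Sample Complexity of Weak Detection}

Define
\begin{equation}
\label{eq:psi}
\Psi_n:=\sum_{k=0}^n\frac1{k!}\sum_{j_1,\dots,j_k\ge1}2^{-(j_1+\dots+j_k)}\,\Phi_n\big(\eps-x_{n,j_1}-\dots-x_{n,j_k}\big),
\end{equation}
where the term $k=0$ is $\Phi_n(\eps)$. Each term describes one way of overturning the prior. There are $k$ exceptional observations, the $i$th of which has rarity $2^{-j_i}$ and supplies the evidence $x_{n,j_i}$. The ordinary observations supply the remainder.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for all $P\ne Q$, $c\in(0,1/2]$ and $n\ge1$,
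\[
\I_{f_c}(P^n,Q^n)\le c\,\Psi_n,\qquad\I_{f_c}(P^{Cn},Q^{Cn})\ge c\,\big(\Psi_n\wedge\tfrac34\big).
\]
Consequently, for every $\gamma\in(0,3/4]$,
\[
\min\{n:\Psi_n\ge\gamma\}~\le~n^\star~\le~C\cdot\min\{n:\Psi_n\ge\gamma\}.
\]
\end{theorem}

Only finitely many terms matter. Those with $j_1+\dots+j_k>r$ contribute at most $2^{-r/2}\exp(\sum_{j\ge1}2^{-j/2})\le12\cdot2^{-r/2}$. By Lemma~\ref{lem:amplify}, the bounds on $n^\star$ therefore remain valid if we drop these terms for $r=2\log_2(24/\gamma)$ and compare the remaining sum with $\gamma/2$.

For an example, take $P=\mathrm{Ber}(a)$, $Q=\mathrm{Ber}(a/e)$ and $\eps=k-\frac12$, with $k\ge1$ a fixed integer and $a$ small. The prior is overturned only after $k$ ones have been seen, and $n^\star$ has order $\gamma^{1/k}/a$. Thus the exponent of $\gamma$ depends on the prior.

\subsection{Bounds in Closed Form}

If $\eps$ may be rescaled, the sum in \eqref{eq:psi} can be avoided. Put
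\[
s_0:=\eps+\gamma,\qquad\lambda:=1+\tfrac12\log_+\frac w\gamma,\qquad
N(s):=\frac{\lambda}{\log_+M(s,\lambda/s)}\wedge\frac{\gamma}{\Delta_1(s)}\quad(s>0),
\]
where division by zero gives $\infty$.

\begin{theorem}
\label{thm:closed}
For all $P\ne Q$, $c\in(0,1/2]$ and $\gamma\in(0,3/4]$,
\[
\tfrac12N(s_0/8)~\le~n^\star~\le~C\,\lceil N(8s_0)\rceil.
\]
\end{theorem}

The two sides agree when no single observation is strong evidence for $P$. Let $D_{1+t}(P\|Q):=t^{-1}\log\E e^{t\sL}$ denote the R\'enyi divergence.

\begin{corollary}
\label{cor:renyi}
If $\sL\le s_0/(8\lambda)$ almost surely, then
\[
n^\star\asymp\frac{s_0}{D_{1+\lambda/s_0}(P\|Q)}.
\]
\end{corollary}

For instance, let $c=1/4$, $P=\mathrm{Ber}(\frac12+\eta)$ and $Q=\mathrm{Ber}(\frac12)$, with $0<\eta\le\kappa/\log(e/\gamma)$. Then $n^\star\asymp1/(\eta^2\log(e/\gamma))$.

\subsection{Characterization by $f$-Divergences}

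It remains to ask whether \eqref{eq:psi} can be replaced by a function of a few $f$-divergences between $P$ and $Q$. This is a question about the joint range, in the sense of \cite{hv}, of $n^\star$ and those divergences.

\begin{theorem}
\label{thm:dichotomy}
Let $c\in(0,1/2]$ and $\gamma\in(0,3/4]$.
\begin{enumerate}
\item If $w/\gamma\le R$, then for all $P\ne Q$,
\[
\tfrac13\lceil N(s_0/8)\rceil\le n^\star\le C_R\lceil N(s_0/8)\rceil,
\]
where $C_R$ depends only on $R$. Here $N(s_0/8)$ is a function of two $f$-divergences.
\item There is an absolute constant $C_0$ with the following property. Let $d\ge2$ be an integer with $w/\gamma\ge d^{C_0}$. Let $f^1,\dots,f^d$ be any generators, possibly depending on $c$ and $\gamma$. Then there are pairs $(P,Q)$ and $(P',Q')$ on a finite set such that
\[
\I_{f^l}(P,Q)=\I_{f^l}(P',Q')\ \text{ for all }l\le d,\qquad n^\star(P,Q)\ge d\cdot n^\star(P',Q').
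\]
There are also two pairs, each of which has sample complexity at least $d$ times that of their average.
\end{enumerate}
\end{theorem}

The first part includes $c=1/2$, the case of \cite{akvz}, and $\gamma=3/4$, the boundary of the range of \cite{pjl}. The last assertion shows that $1/n^\star$ is not comparable in general to any jointly convex function of $(P,Q)$. This also excludes suprema over infinite families of $f$-divergences.

\section{Conclusion}
\label{sec:conclusion}

Theorem~\ref{thm:main} gives the sample complexity of Bayesian simple binary testing throughout the range of errors left open in \cite{pjl}. The answer is more involved than a single divergence, and Theorem~\ref{thm:dichotomy} shows that it has to be. Our constants are large, and we have not tried to optimize them. Two related problems remain:
\begin{enumerate}
\item Independent observations that are not identically distributed, for which \cite{akvz} treats $c=1/2$.
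\item Weak detection under privacy or communication constraints. The algorithm of \cite{pjl} for choosing a private channel uses convexity properties of $f$-divergences, and Theorem~\ref{thm:dichotomy} shows that $1/n^\star$ lacks them here.
\end{enumerate}

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We may assume $\Delta_n(b)>0$. For $v\ge0$, monotonicity in the sample size and in the threshold gives $\Delta_n(b-v)\ge g(v-b)\vee\Delta_n(b)$. Hence
\[
g(v)\le g(v-b)+g(b)\le\Big(1+\frac{g(b)}{\Delta_n(b)}\Big)\Delta_n(b-v).
\]
The outer inequality also holds for $v<0$, where $g(v)=0$. Substitute $v=\sS_m-u$, take expectations and use \eqref{eq:chain}. For $b=\tau_n/2$, the Lipschitz property gives $\Delta_n(b)\ge b\ge g(b)$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Since $P(B)\le1/2$, inequality \eqref{eq:tv} gives
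\[
0\le y:=n\log\frac{1-Q(B)}{1-P(B)}\le2n\big(P(B)-Q(B)\big)\le2e\tau_n\le\frac{11\tau_n}{2}.
\]
Condition on which of the first $n$ observations lie in $B$, and on the values of those observations. Let $\sS'$ be the sum of the remaining log-likelihood ratios. As $\E[e^{-\sL};B^c]\le1-Q(B)$, the conditional mean of $e^{-\sS'}$ is at most $e^y$.

For fixed $v$, the quantity $\Delta_m(v-\sS')$ is a convex nonincreasing function of $e^{-\sS'}$. Jensen's inequality and \eqref{eq:chain} therefore yield
\[
\Delta_{m+n}(u-y)=\E\,\Delta_m(u-y-\sJ_n-\sS')\ge\E\,\Delta_m(u-\sJ_n).
\]
Eleven applications of Lemma~\ref{lem:shift} give $\Delta_{m+12n}(u)\ge2^{-11}\Delta_{m+n}(u-y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
Let $\theta:=x_{n,0}$. If $\theta=\infty$, then $\Pb[\sL=\infty]\ge1/n$, so $\Delta_n(u)\ge1-1/e$ and we are done. Assume $\theta<\infty$. Then $B:=\{\sL>\theta\}$ has $P(B)\le1/n$, and either $\theta=0$ or $\Pb[\sL\ge\theta]\ge1/n$. Put
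\[
\beta:=P(B)-Q(B)\ge0,\qquad\sZ:=(\sL\wedge\theta)+2\beta,\qquad\Lambda(t):=\log\E e^{t\sZ}.
\]
We have $\E e^{-(\sL\wedge\theta)}\le1-Q(B)+P(B)=1+\beta$. Hence $\E\sZ\ge\beta$ by Jensen's inequality, and $\Lambda$ is finite and smooth on $(-1,\infty)$. For $t\ge0$ it follows that $\Lambda(t)\ge t\beta\ge0$ and
\begin{equation}
\label{eq:phiz}
\Phi_n(u)\le\frac{e^{n\Lambda(t)-tu}}{1+t}.
\end{equation}

\textbf{Variance under tilting:} We claim that, for an absolute constant $C_1$ and all $t\ge0$,
\begin{equation}
\label{eq:var}
nt^2\Lambda''(t)\le C_1\big(1+n\Lambda(t)\big)^2.
\end{equation}
Let $\varphi(y):=e^y-1-y$. Then $y^2e^y\le2(1+y_+)^2\varphi(y)$ for all $y$. For $y\le0$ this is Taylor's formula. For $y\ge0$ it follows from
\[
e^{-y}\varphi(y)=1-(1+y)e^{-y}\ge\frac{y^2}{2+2y+y^2}.
\]
Write $\Lambda=\Lambda(t)$. Since $\E\sZ\ge0$, we have $\E\varphi(t\sZ)\le e^\Lambda-1$. Also $t\sZ\le t\theta+2\Lambda$. Thus
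\[
t^2\Lambda''(t)\le e^{-\Lambda}\,\E\big[(t\sZ)^2e^{t\sZ}\big]\le2(1+t\theta+2\Lambda)^2(\Lambda\wedge1).
\]
The choice of $\theta$ gives $\varphi(t\theta)\le n\,\E\varphi(t\sZ)\le n(e^\Lambda-1)$. If $\Lambda\le1$, this implies $(t\theta)^2\le4n\Lambda$, so $nt^2\Lambda''\le2(3+2\sqrt{n\Lambda})^2n\Lambda$. If $\Lambda>1$, it implies $t\theta\le2+\log n+\Lambda$, so $nt^2\Lambda''\le2n(3+\log n+3\Lambda)^2\le Cn^2\Lambda^2$. This proves \eqref{eq:var}.

\textbf{Change of measure:} Fix an integer $A$ with $A-4\sqrt{AC_1}\ge1$. Let $\sT$ be a sum of $An$ independent copies of $\sZ$. We show that
\begin{equation}
\label{eq:tilt}
\E\,g(\sT-u)\ge\kappa\,\Phi_n(u).
\end{equation}
Set $\sigma(t):=\sqrt{An\Lambda''(t)}$ and consider the continuous function
\[
h(t):=An\Lambda'(t)-2\sigma(t)-\frac1{1+t},\qquad t\ge0.
\]
If $h(0)\ge u$, Chebyshev's inequality gives $\Pb[\sT\ge u+1]\ge3/4$, and \eqref{eq:tilt} follows.

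Suppose next that $h(t)<u$ for all $t$. The derivative $\Lambda'$ increases to $z:=\operatorname{ess\,sup}\sZ\in[0,\infty)$, so $\liminf_{t\to\infty}\Lambda''(t)=0$. Hence $u\ge Anz\ge nz$. Letting $t\to\infty$ in \eqref{eq:phiz} gives $\Phi_n(u)=0$.

In the remaining case, $h(t)=u$ for some $t$. Under the law tilted by $e^{t\sT-An\Lambda(t)}$, the sum $\sT$ has mean $An\Lambda'(t)$ and variance $\sigma(t)^2$. With tilted probability at least $3/4$ we therefore have
\[
\frac1{1+t}\le\sT-u\le\frac1{1+t}+4\sigma(t).
\]
Using \eqref{eq:var} and the choice of $A$, we obtain
\[
\E\,g(\sT-u)\ge\frac{3}{8(1+t)}\,e^{An\Lambda(t)-tu-1-4t\sigma(t)}
\ge\frac38\,e^{-1-4\sqrt{AC_1}}\cdot\frac{e^{n\Lambda(t)-tu}}{1+t}.
\]
Together with \eqref{eq:phiz}, this proves \eqref{eq:tilt}.

\textbf{Removing the drift:} Since $\sL\ge\sZ-2\beta$, we have $\Delta_{An}(u-2An\beta)\ge\E\,g(\sT-u)$. By \eqref{eq:tv}, $2An\beta\le2Ae\tau_n$. Applying Lemma~\ref{lem:shift} a total of $\lceil4Ae\rceil$ times finishes the proof.
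\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Assume $\Delta_n(\eps)>0$. From each block of $n$ observations, keep only the indicator that its log-likelihood ratio exceeds $\eps$. This reduces the claim to the case $n=1$, $P=\mathrm{Ber}(a)$ and $Q=\mathrm{Ber}(ae^{-x})$, where $x\in(\eps,\infty]$ and $\Delta_1(\eps)=a\,g(x-\eps)$. Let $\ell:=\lceil2^{12}R\rceil$. If $a\le1/\ell$, Lemma~\ref{lem:rare} gives
\[
\Delta_{12\ell}(\eps)\ge2^{-11}\big(1-(1-a)^\ell\big)g(x-\eps)\ge2^{-12}\ell\,a\,g(x-\eps)\ge R\,\Delta_1(\eps).
\]

Now let $a>1/\ell$. Since $\Delta_1(\eps)\le x$, it suffices to show that $\Delta_m(\eps)\ge(Rx)\wedge\frac34$ for some $m$ depending only on $R$. Randomly turning ones into zeros reduces this statement to the case $a=1/\ell$, with the same $x$. If $x=\infty$, then $\Delta_m(\eps)\ge1-(1-a)^m$, which suffices.

Otherwise $\sL$ takes the values $x$ and $-y$, where $0\le y\le2a\,g(x)\le x$. Thus
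\[
\sS_m=m\,\E\sL+(x+y)(\sH-ma),\qquad\sH\sim\mathrm{Bin}(m,1/\ell).
\]
Also $\E\sL=\E[\sL-1+e^{-\sL}]\ge a(x-1+e^{-x})\ge0$.

If $x\le1/(6R)$, use the central limit theorem to choose $m$ with $\Pb[\sH-ma\ge6R+1]\ge1/3$. Then $\Delta_m(\eps)\ge g(6Rx)/3\ge Rx$.

If $x>1/(6R)$, then $\E\sL/x$ is bounded below in terms of $R$, and $\sS_m$ has variance at most $mx^2$. For $m$ large in terms of $R$, Chebyshev's inequality gives $\sS_m\ge(18R+1)x\ge\eps+3$ with probability at least $0.9$. Hence $\Delta_m(\eps)\ge0.9\,g(3)>3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi(v):=\inf\{x\in\mathbb R:\Pb[\sL>x]\le v\}$. This function is nonincreasing, and $x_{n,j}=\xi(2^{-j}/n)_+$. Breaking ties at random, we can write $\sL_i=\xi(\sV_i)$, where the $\sV_i$ are independent and uniform on $(0,1)$ under $P$.

\textbf{Upper bound:} Condition on the set of indices $i\le n$ with $\sV_i\le1/n$. For each such index, condition also on the integer $j\ge1$ with $\sV_i\in(2^{-j}/n,2^{1-j}/n]$. On this interval $\sL_i\le x_{n,j}$. A given set of $k$ indices, with given integers $j_1,\dots,j_k$, has probability at most $n^{-k}2^{-(j_1+\dots+j_k)}$.

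The other $\sL_i$ are conditionally independent and at most $x_{n,0}$. Conditioning on $\sV_i>1/n$ makes them stochastically smaller, so the conditional mean of each $e^{t\sL_i}$ is at most $M(x_{n,0},t)$. By \eqref{eq:chernoff}, the conditional mean of $g(\sS_n-\eps)$ is at most $\Phi_n(\eps-x_{n,j_1}-\dots-x_{n,j_k})$. Since $\binom nkn^{-k}\le1/k!$, summing gives $\Delta_n(\eps)\le\Psi_n$.

\textbf{Lower bound:} Let $B:=\{\sV\le1/(2n),\ \sL>0\}$. Apply Lemma~\ref{lem:rare} twice, each time with $2n$ in place of $n$, and then apply Lemma~\ref{lem:bulk}. This gives
\[
\Delta_{Cn+48n}(\eps)\ge2^{-22}\,\E\,\Delta_{Cn}(\eps-\sJ_{4n})\ge\kappa\,\E\,\Phi_n(\eps-\sJ_{4n}).
\]
An observation with $\sV_i\in(2^{-j-1}/n,2^{-j}/n]$, where $j\ge1$, contributes $(\sL_i)_+\ge x_{n,j}$ to $\sJ_{4n}$. Fix $k\le n$. The probability that exactly $k$ of the $4n$ variables $\sV_i$ are at most $1/(2n)$, and that they lie, in order, in the intervals numbered $j_1,\dots,j_k$, is
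\[
\binom{4n}{k}\frac{2^{-(j_1+\dots+j_k)}}{(2n)^k}\Big(1-\frac1{2n}\Big)^{4n-k}\ge\frac{2^{-(j_1+\dots+j_k)}}{16\,k!}.
\]
These events are disjoint, so $\E\,\Phi_n(\eps-\sJ_{4n})\ge\Psi_n/16$. Lemma~\ref{lem:amplify} now gives $\Delta_{Cn}(\eps)\ge\Psi_n\wedge\frac34$, with a larger $C$. The bounds on $n^\star$ follow because $\gamma\le3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
The definition of $\lambda$ gives
\begin{equation}
\label{eq:lambda}
w\le\gamma e^{2\lambda}=e^2(\gamma\vee w)\le e^2(s_0\wedge1).
\end{equation}

\textbf{Lower bound:} Let $s=s_0/8$, $t=\lambda/s$ and $n\le N(s)/2$. Write $\sL_i=(\sL_i\wedge s)+(\sL_i-s)_+$. Subadditivity of $g$ and \eqref{eq:chernoff} give
\[
\Delta_n(\eps)\le n\Delta_1(s)+\frac{e^{-t\eps}M(s,t)^n}{1+t}\le\frac\gamma2+\frac{e^{\lambda/2-t\eps}}{1+t}.
\]
If $\eps\le\gamma$, then $\lambda=1$ and $t\ge4/\gamma$, so the last term is at most $\sqrt e\,\gamma/4$. If $\eps>\gamma$, then $t\eps\ge4\lambda$ and $1/(1+t)\le w$, so by \eqref{eq:lambda} the last term is at most $\gamma e^{-3\lambda/2}$. In both cases $\Delta_n(\eps)<\gamma$.

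\textbf{Upper bound:} We prove that, for every $s>0$ and every integer $n\ge2\vee N(s)$,
\begin{equation}
\label{eq:scale}
\Delta_{Cn}(s/8)\ge\kappa\min\big\{\gamma,\ (s\wedge1)e^{-2\lambda}\big\}.
\end{equation}
Taking $s=8s_0$ and using \eqref{eq:lambda} and Lemma~\ref{lem:amplify} then proves the theorem.

Let $\theta:=x_{n,0}$ and $t:=\lambda/s$. If $\theta\ge s$, choose $B\subseteq\{\sL\ge s\}$ with $P(B)=1/n$. Lemma~\ref{lem:rare} gives $\Delta_{12n}(s/8)\ge\kappa\,g(7s/8)$, which implies \eqref{eq:scale}. So assume $\theta<s$, and take $B:=\{\sL>\theta\}$.

If $n\Delta_1(s)\ge\gamma$, the event that exactly one observation lies in $B$ gives
\[
\E\,g(\sJ_n-s)\ge n(1-1/n)^{n-1}\Delta_1(s)\ge\gamma/e,
\]
and Lemma~\ref{lem:rare} applies.

Otherwise $n\log M(s,t)\ge\lambda$. Put $\sJ':=\sum_{i\le n:\,\sO_i\in B}(\sL_i\wedge s)\le\sJ_n$. Then
\[
M(s,t)\le M(\theta,t)+\E\big[e^{t(\sL\wedge s)}-1;B\big]\le\big(1\vee M(\theta,t)\big)\big(\E e^{t\sJ'}\big)^{1/n}.
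\]
Hence one of the following two cases occurs.

\emph{Case 1: $n\log M(\theta,t)\ge\lambda/2$.} Consider the expression under the infimum that defines $\Phi_n(s/8)$, at a parameter $r\ge0$. For $r\le t$ it is at least
\[
\frac{e^{-\lambda/8}}{1+\lambda/s}\ge(s\wedge1)e^{-2\lambda}.
\]
For $r\ge t$, convexity gives $n\log M(\theta,r)\ge rs/2$, so it is at least $e^{3rs/8}/(1+r)\ge\frac38(s\wedge1)$. Lemma~\ref{lem:bulk} gives \eqref{eq:scale}.

\emph{Case 2: $\E e^{t\sJ'}\ge e^{\lambda/2}$.} We use the stopping argument of Hoffmann-J{\o}rgensen \cite{hj}. The sum $\sJ'$ has $n$ independent increments in $[0,s]$. When it first exceeds $s/4$, it is at most $5s/4$. With $\pi:=\Pb[\sJ'>s/4]$, it follows that
\[
\E e^{t\sJ'}\le e^{\lambda/4}+\pi\,e^{5\lambda/4}\,\E e^{t\sJ'}.
\]
Thus $\pi\ge(1-e^{-1/4})e^{-5\lambda/4}$. Since $\E\,g(\sJ_n-s/8)\ge\pi\,g(s/8)$, Lemma~\ref{lem:rare} gives \eqref{eq:scale}.
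\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
Let $s\in[s_0/8,8s_0]$ and $t=\lambda/s$. Then $\sL\le s$ and $t\sL\le1$. Hence $\Delta_1(s)=0$ and
\[
M(s,t)=1+t\,\E\sL+\E\varphi(t\sL)\in[1,e],
\]
where $\E\sL\ge0$ and $\varphi(y)=e^y-1-y$. On $(-\infty,1]$ we have $\varphi(y)\asymp y^2\wedge|y|$. So $\log M(s,\lambda/s)$ varies by at most a constant factor over this range of $s$. Therefore $N(s)\asymp N(s_0)=s_0/D_{1+\lambda/s_0}(P\|Q)\ge8$, and Theorem~\ref{thm:closed} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\textbf{Bounded $w/\gamma$:} The lower bound follows from Theorem~\ref{thm:closed} and $n^\star\ge1$. For the upper bound, let $n=2\vee\lceil N(s_0/8)\rceil$. By \eqref{eq:lambda} and \eqref{eq:scale}, $\Delta_{Cn}(s_0/64)\ge\kappa\gamma$. For $0<u\le s_0$ we have $g(u)\le(R+1)\gamma$, so Lemma~\ref{lem:shift} gives
\[
\Delta_{2m}(2u)\ge\frac{\Delta_m(u)^2}{\Delta_m(u)+(R+1)\gamma}.
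\]
After six applications, $\Delta_{64Cn}(s_0)/\gamma$ is bounded below in terms of $R$. Since $\eps\le s_0$, Lemma~\ref{lem:amplify} gives the upper bound.

For $s,t>0$, both $\Delta_1(s)$ and $M(s,t)-1+te^{ts}\Delta_1(s)$ have the form $\E F(e^{-\sL})$ with $F$ bounded and convex and $F(1)=0$. For the second, $F(z)=z^{-t}-1$ when $z\ge e^{-s}$, continued by its tangent for smaller $z$. Each is thus an $f$-divergence, with $f(r)=rF(1/r)$. For $t=\lambda/s$ they determine $N(s)$.

\textbf{Construction for large $w/\gamma$:} Let $C_2$ be the absolute integer constant obtained below, and put
\[
G:=C_2d,\qquad m:=2d+5,\qquad\Gamma:=400G^2m^2,\qquad h:=\frac{w}{100m},\qquad\zeta:=(\gamma/h)^{1/5}.
\]
If $C_0$ is large enough, then $w/\gamma\ge d^{C_0}$ implies
\begin{equation}
\label{eq:zeta}
200\,m\,(Gm\Gamma)^3\,\zeta<1.
\end{equation}
For $1\le i\le m$ let $a_i:=0.4\,\eps+ih$ and
\[
v_i:=\big(1,\ e^{-a_i},\ e^{-a_i}f^1(e^{a_i}),\dots,e^{-a_i}f^d(e^{a_i})\big)\in\mathbb R^{d+2}.
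\]
Take $j$ and $z$ from Lemma~\ref{lem:linear} below, and set $b:=\eps-a_j+h/2$. Let $\mu_i:=\Gamma$ for $i<j$, $\mu_j:=0$, and $\mu_i:=1/\Gamma$ for $i>j$. Then $\mu_i+z_i\ge0$ for all $i$. Fix any $n\ge2$. On the alphabet $\{0,1,\dots,m,*\}$ define
\[
P(i):=\frac{\zeta^2\mu_i}{n},\qquad P'(i):=\frac{\zeta^2(\mu_i+z_i)}{n}\qquad(1\le i\le m),\qquad P(*)=P'(*):=\frac{\zeta^3}{n}.
\]
Obtain $Q$ from $P$, and $Q'$ from $P'$, by multiplying the mass of $i$ by $e^{-a_i}$ and the mass of $*$ by $e^{-b}$. In all four distributions the symbol $0$ receives the remaining mass, so its log-likelihood ratio is negative. The nonzero symbols have total mass at most $m\Gamma\zeta^2/n$ under $P$, and at most $2m\Gamma\zeta^2/n\le1/n$ under $P'$.

The first two coordinates of $\sum_iz_iv_i=0$ give $P(0)=P'(0)$ and $Q(0)=Q'(0)$. The other coordinates then give $\I_{f^l}(P,Q)=\I_{f^l}(P',Q')$ for every $l$.

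\textbf{The easy pair:} Apply Lemma~\ref{lem:rare} to $(P',Q')$, with $B$ the set of nonzero symbols. With probability at least $\zeta^5/(2e)$, a sample of size $n$ consists of one $j$, one $*$ and zeros. On that event $\sJ_n-\eps=h/2$. Hence $\Delta_{12n}(\eps)\ge\kappa\zeta^5h=\kappa\gamma$. By Lemma~\ref{lem:amplify}, $n^\star(P',Q')\le C_2n$ for an absolute constant $C_2$.

\textbf{The hard pair:} Draw $Gn$ observations from $P$, and let $\sH$ count the nonzero symbols. Every $a_i$ is at most $0.41\eps$, and $b<\eps$. Thus $g(\sS_{Gn}-\eps)\le w\sH$. Moreover $a_i+b<\eps$ for $i<j$, and $j$ never occurs. So $\sS_{Gn}>\eps$ requires $\sH\ge3$, or $\sH=2$ with symbols $(*,*)$, or $\sH=2$ with symbols $*$ and $i>j$. Using $\E[\sH;\sH\ge3]\le3\,\E\binom{\sH}{3}$ and $w\zeta^5=100m\gamma$, we obtain
\[
\Delta_{Gn}(\eps)\le w\Big(\frac{(Gm\Gamma)^3\zeta^6}{2}+G^2\zeta^6+\frac{2G^2m\zeta^5}{\Gamma}\Big)
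\le\gamma\Big(100m(Gm\Gamma)^3\zeta+\frac12\Big)<\gamma
\]
by \eqref{eq:zeta}. Therefore $n^\star(P,Q)>Gn\ge d\cdot n^\star(P',Q')$.

\textbf{Failure of convexity:} Build two further pairs in the same way. In the first, the only nonzero symbol is $j$, with $P$-mass $2\zeta^2/n$. In the second, the only nonzero symbol is $*$, with $P$-mass $2\zeta^3/n$. The argument for the easy pair applies to their average, which therefore has sample complexity at most $C_2n$. To exceed $\eps$, the first pair needs three nonzero symbols and the second needs two. Both thus satisfy $\Delta_{Gn}(\eps)\le4wG^3\zeta^6<\gamma$.
\end{proof}

The last lemma uses a basis of maximal volume, as in the construction of barycentric spanners \cite{ak}.

\begin{lemma}
\label{lem:linear}
Let $v_1,\dots,v_m\in\mathbb R^D$ be nonzero, with $m>2D$, and let $\Gamma>1$. There are an index $j$ and a vector $z\in\mathbb R^m$ such that $\sum_iz_iv_i=0$, $z_j=1$, $|z_i|\le\Gamma$ for $i<j$, and $|z_i|\le1/\Gamma$ for $i>j$.
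\end{lemma}

\begin{proof}
Passing to their span, assume that the vectors span $\mathbb R^D$. For positive weights $\omega$, let
\[
V(\omega):=\max_{|I|=D}\big|\det(\omega_iv_i)_{i\in I}\big|>0.
\]
Let $V_j$ be this value when $\omega_i=\Gamma$ for $i<j$ and $\omega_i=1/\Gamma$ for $i\ge j$. Since $V_{m+1}=\Gamma^{2D}V_1<\Gamma^mV_1$, some $j\le m$ satisfies $V_{j+1}<\Gamma V_j$.

Now take $\omega_i=\Gamma$ for $i<j$, $\omega_j=1$, and $\omega_i=1/\Gamma$ for $i>j$. Then $V(\omega)\ge V_j$. A set $I$ containing $j$ has weighted determinant at most $V_{j+1}/\Gamma<V_j$ in absolute value, so a maximizing set $I$ omits $j$. By Cramer's rule and maximality, $v_j=\sum_{i\in I}y_i\omega_iv_i$ with all $|y_i|\le1$. Set $z_j=1$, $z_i=-y_i\omega_i$ for $i\in I$, and $z_i=0$ otherwise.
\end{proof}

\end{document}
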